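# The Worst-Case Squared Gradient of the Global Model in Cached Decentralized Learning Is Θ(log τ_max / log T) on a Shared Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cached Decentralized Federated Learning (`Cached-DFL`), mobile agents average their own models with cached models that are fewer than $\tau_{\max}$ epochs old. Under additional hypotheses on the trajectory, Wang et al. bound the smallest squared gradient of the global model over $T$ epochs by $O(\tau_{\max}/T)$ plus a step-size term. We determine the worst case of this quantity without those hypotheses, when the agents share one convex $L$-smooth loss and one initial model, and use exact gradients with a constant stable learning rate.

For a fixed local update rule, an initial loss gap $\Delta$ and $T\ge\tau_{\max}\ge2$, the worst case over losses and mobility patterns is $\Theta(L\Delta\log\tau_{\max}/\log T)$. The leading constant tends to $1$ as $\tau_{\max}$ and $\log T/\log\tau_{\max}$ grow. Without caching, the rate is $O(1/T)$. The lower bound holds for every cache size. For $T\le2^{\tau_{\max}/2}$, it holds with a bounded number of agents that all reach one another every $O(\tau_{\max})$ epochs. The order $\tau_{\max}/T$ is exact when the initial distance to a minimizer replaces the loss gap. Under the loss gap, a tuned regularizer centered at the initial model restores this order up to a logarithm.

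## 1 Introduction

### 1.1 Learning from Cached Models

Vehicles and other mobile agents can train a model without a server by exchanging models when they meet. Because meetings are rare, Wang, Xiong, Cao, Li and Liu [1] proposed `Cached-DFL`. Each agent stores the models it receives, forwards them, and includes them in its aggregation in every epoch. A model is discarded when its age reaches $\tau_{\max}$.

Their analysis concerns the *global model* $x(t)$, the average of the agents' models. For a convex smooth loss $F$ with initial gap $\Delta$, Theorem 1 of [1] gives

$$\min_{0\le t<T}\mathbb E\|\nabla F(x(t))\|^2\le\frac{\tau_{\max}\Delta}{\epsilon\eta C_1KT}+O\Big(\frac{\eta\rho K^2}{\epsilon C_1}\Big).\tag{1}$$

Here $\eta$ is the learning rate, $K$ the number of local steps, $\rho$ the weight of a local regularizer, and $\epsilon$ a small constant. The bound has no explicit dependence on the number of agents or on their mobility.

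It rests on two hypotheses about the trajectory. The first is a lower bound on the displacement of every local iterate, which at the starting iterate forces all gradients to vanish. The second, introduced in the proof, is $\mathbb E\|\nabla F(x_j(t))\|^2\ge C_1\mathbb E\|\nabla F(x(t))\|^2$ for every agent $j$. It is therefore unclear what convexity, smoothness and bounded staleness guarantee by themselves.

### 1.2 Uneven Progress Through Caching

An agent that keeps averaging with an old model advances more slowly than an agent with an empty cache. Even with identical data, two agents can differ in progress by a factor of order $\tau_{\max}$. Convexity controls the loss at the average of their models. The gradient there can nevertheless be large when both agents have small gradients.

We measure this effect for a shared convex smooth loss, exact gradients, a common initial model and $\eta(L+\rho)\le1$. Our contributions are as follows.

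1. We determine the worst case of the left side of (1) up to absolute constants, for all $T,\tau_{\max}\ge2$ and all admissible $\eta,K,\rho$. For a fixed local rule and $T\ge\tau_{\max}$, it has order $L\Delta\log\tau_{\max}/\log T$. We also find the asymptotic leading constant.
2. We show that regular contact does not remove the effect. With a fixed number of agents that all reach one another every $O(\tau_{\max})$ epochs, the coefficient in any $L\Delta/T$ bound must be exponential in $\tau_{\max}$.
3. We show that, for a fixed local rule and $T\ge\tau_{\max}$, the order $\tau_{\max}/T$ is exact under a bound on the initial distance to a minimizer.
4. We recover the first term of (1), up to a logarithm and without $C_1$, by re-centering and tuning the local regularizer.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $N$, $T$ | Numbers of agents and epochs |
| $\tau$ | Staleness tolerance, written $\tau_{\max}$ above and in [1] |
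| $x_i(t)$, $x(t)$ | Model of agent $i$ and global model at epoch $t$ |
| $G$, $h$ | Local update map and its effective step size |
| $\Delta$, $R$ | Bounds on the initial loss gap and the initial distance to a minimizer |
| $\Vert\cdot\Vert$ | Euclidean norm |

## 2 Background

### 2.1 Training Objective

All agents have the same loss $F:\mathbb R^d\to\mathbb R$. It is convex, attains its minimum, and is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz. All agents start from $x_0$ and compute exact gradients.

### 2.2 Local Updates and Cached Aggregation

Fix integers $K\ge1$ and $\tau,T\ge2$, and reals $\eta>0$ and $\rho\ge0$ with $\eta(L+\rho)\le1$. The local update of [1] maps $x$ to $G(x)=z_K$, where

$$z_0=x,\qquad z_{k+1}=z_k-\eta\big(\nabla F(z_k)+\rho(z_k-x)\big).\tag{2}$$

We call the $z_k$ *inner iterates*. Unrolling (2) gives

$$x-G(x)=\eta\sum_{k=0}^{K-1}(1-\eta\rho)^{K-1-k}\nabla F(z_k).\tag{3}$$

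The coefficients in (3) add up to the *effective step size* $h=\eta\sum_{k<K}(1-\eta\rho)^k$. It satisfies $h\le\eta K$ and $h\rho=1-(1-\eta\rho)^K\le1$.

A *run* is any family of models with $x_i(0)=x_0$ and

$$x_i(t+1)\in\operatorname{conv}\big\{G(x_j(s)):\ j\in[N],\ \max(0,t-\tau+1)\le s\le t\big\}.\tag{4}$$

Its global model is $x(t)=\frac1N\sum_ix_i(t)$.

**Remark 1.** Our upper bounds hold for all runs. They therefore cover every mobility pattern, cache size, replacement policy and choice of convex aggregation weights.

**Remark 2.** Our lower bounds use `Cached-DFL` itself, with the LRU policy of [1] and equal data sizes. In each epoch an agent updates its model, drops cached models of age at least $\tau$, and exchanges models with any agent it meets. It then takes the uniform average of its own updated model and its cached models. A shared loss with exact gradients is a special case of stochastic and heterogeneous training, so the lower bounds also limit theorems that cover those settings.

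## 3 Convergence Analysis

**Definition 1 (Worst-case gradient).** $W_\Delta$ is the supremum of $\min_{0\le t<T}\|\nabla F(x(t))\|^2$ over all $d$, $N$, $F$, $x_0$ and runs with $F(x_0)-\min F\le\Delta$. The quantity $W_R$ is defined in the same way under the condition $\operatorname{dist}(x_0,\arg\min F)\le R$.

**Definition 2 (Flooding time).** A mobility pattern has flooding time at most $D$ if, in every interval of $D$ epochs, a time-ordered chain of meetings leads from each agent to each other agent.

**Theorem 1.** *In the setting of Section 2, with absolute implied constants,*

$$W_\Delta=\Theta\Big(\frac{L\Delta}{1+hL+\log_\tau(1+hLT)}\Big),\qquad W_R=\Theta\Big(\frac{L^2R^2}{(1+hL)^2+hLT/\tau}\Big).$$

*Each lower bound is attained by `Cached-DFL` with any cache that holds at least one received model. The loss has bounded gradient and dimension $O(1+\log_\tau(1+hLT))$. Either of the following networks can be used:*

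*(a) four agents, forming two pairs that never meet each other;*

*(b) $N=O\big(1+hL(1+2^{-\tau}T^2)\big)$ agents with flooding time $O(\tau\log N)$.*

**Theorem 2.** *In the setting of Section 2, fix $L,\eta,\rho,K$. If $\tau\to\infty$ and $\ln T/\ln\tau\to\infty$, then*

$$W_\Delta=(1+o(1))\,L\Delta\,\frac{\ln\tau}{\ln T}.$$

*The lower bound again uses `Cached-DFL` with any cache that holds at least one received model.*

Since $hL\le K$, no choice of $\eta$ and $\rho$ makes $W_\Delta$ decay polynomially in $T$ while $K$ stays bounded.

### 3.1 Proof Sketch

The complete proofs are in Appendices A and B.

**Step 1:** Let $M(\lambda)=\min_u\{F(u)+\|u-x_0\|^2/(2\lambda)\}$. A convex potential that survives stale averaging shows that every model at epoch $t$ has loss at most $M(ht/\tau)$.

**Step 2:** No model can travel far in $t$ epochs. Consequently, a gradient step from $x(t)$ cannot bring the loss much below $M(ht)$.

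**Step 3:** The squared gradient at $x(t)$ is thus controlled by the decrease of $M$ over about $\log_2\tau$ doublings of its argument. There are about $\log_2T$ doublings in all, and the total decrease is at most $\Delta$. This gives the upper bound.

**Step 4:** For the lower bound, we arrange meetings so that slow models make $O(t/\tau)$ effective updates and fast models make at least $t/2$. When a slow agent meets a fast one, repeated aggregation makes them almost exchange their models. The two speeds therefore persist in a connected network.

**Step 5:** We construct convex functions $f$ and $H$ that nearly agree along both trajectories, while $H-f$ is large at the global model. Covering all times up to $T$ costs about $\log_\tau T$ times this difference in initial loss.

**Step 6:** We take a smoothed maximum of $f$ and a tilted copy of $H$. The two trajectories see only $f$, and the global model sees the tilt.

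## 4 Realization of the Hard Instances

### 4.1 Mobility Pattern

Block $m\ge0$ consists of epochs $m\tau,\dots,(m+1)\tau-1$. Agents meet only in the first epoch of a block, in disjoint pairs. A received model expires just before the next exchange. A cache therefore never holds more than one received model, and its capacity is irrelevant.

An unpaired agent that starts a block at $x$ holds $G^r(x)$ after $r\le\tau$ epochs. If it has a partner that starts at $x'$, it holds $B_r(x,x')$, where

$$B_0(x,x')=x,\qquad B_{r+1}(x,x')=\tfrac12G(B_r(x,x'))+\tfrac12G(x').\tag{5}$$

Label a fraction $p$ of the agents *fast* and the rest *slow*, with both classes of even size. A *two-speed pattern* obeys the following rules.

- In an even block, all slow agents are paired among themselves, and fast agents meet nobody.
- In an odd block, all agents are paired. At most two pairs are *mixed*, meaning that they contain both labels. Partners exchange labels at the end of the block.

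The slow and fast *reference trajectories* $a(t)$ and $b(t)$ start at the initial model. In every block, $a$ evolves by $x\mapsto B_r(x,x)$. The trajectory $b$ does the same in odd blocks and evolves by $G^r$ in even blocks. The *reference mean* is

$$\bar x(t)=(1-p)a(t)+pb(t).$$

If no pair is ever mixed, then $x(t)=\bar x(t)$. The next lemma bounds the effect of mixed pairs.

**Lemma 1.** *If $\|\nabla F\|\le\Lambda$ everywhere, then under every two-speed pattern and for all $t\le T$,*

$$\|x(t)-\bar x(t)\|\le\frac{16h\Lambda\,(1+2^{-\tau}T^2)}{N}.$$

To obtain a short flooding time, take $p=1/2$ and $N=2^{\nu+1}\ge4$, and identify each initial class with the cube $\{0,1\}^\nu$. Group the odd blocks into consecutive triples. The first two blocks of each triple use one fixed matching with two mixed pairs, so the second block restores the labels. The third block pairs each class along one coordinate of its cube, with the coordinates taken cyclically.

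Any $\nu$ consecutive triples spread information through a class. One more triple carries it to the other class, and $\nu$ more spread it there. The flooding time is thus $O(\tau\log N)$.

### 4.2 Loss Function

Given functions $f,H$ on $\mathbb R^d$ and constants $0<c_1<c_2$ and $\gamma>0$, define

$$F_0(x,\zeta)=\max_{0\le\alpha\le1}\Big\{(1-\alpha)f(x)+\alpha\big(H(x)-c_1+\gamma\zeta\big)-\tfrac12(c_2-c_1)\alpha^2\Big\}.\tag{6}$$

The loss is $F(x,\zeta,w)=F_0(x,\zeta)+\psi(w)$, where $\zeta,w\in\mathbb R$. Here $\psi$ is the Huber function with $\psi(0)=0$ whose derivative is $Lw$ clipped to $[-\gamma,\gamma]$. The coordinate $w$ keeps the gradient large until the two trajectories have separated.

**Lemma 2.** *Let $f,H$ be convex and $L_0$-smooth, with $f\ge0$, $f(0)=H(0)=0$ and $\|\nabla H-\nabla f\|\le\beta$. Assume that*

$$L_0+\frac{\beta^2+\gamma^2}{c_2-c_1}\le L.\tag{7}$$

*Suppose that, for some $t_0\ge0$, the reference trajectories of $f$ started at $x_0$ satisfy:*

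*(H1) $H-f\le c_1$ at all inner iterates of the local updates started at any $a(t)$ or $b(t)$;*

*(H2) $H-f\ge c_2$ at $\bar x(t)$ whenever $t_0\le t<T$.*

*Then $F$ is convex and $L$-smooth, has minimum $0$ at the origin, and satisfies $\|\nabla F\|\le\sup\|\nabla f\|+\beta+2\gamma$. Start it at $(x_0,0,w_0)$ with $w_0=\gamma(ht_0+1/L)$. The initial loss is at most $f(x_0)+\gamma w_0$, and $\|\nabla F\|\ge\gamma$ at the reference mean for every $0\le t<T$.*

Appendix B gives two choices of $(f,H)$. The first works for all parameters, and the second gives the sharp constant.

## 5 Consequences

### 5.1 With and Without a Cache

Without caching, only models of the current epoch are aggregated, so every agent holds $G^t(x_0)$. Lemma 3(iii) in Appendix A then gives

$$\min_{t<T}\|\nabla F(x(t))\|^2\le\frac{8\Delta}{h(T-1)}.$$

Take $hL=1$ and a small $\varepsilon>0$. A squared gradient of $\varepsilon L\Delta$ is then reached in $O(1/\varepsilon)$ epochs without a cache. With a cache, Theorem 1 shows that the worst case is $\tau^{\Theta(1/\varepsilon)}$ epochs.

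The worst-model argument of [1] does give the order $\tau/T$ for the best *locally updated* model. Let $\xi=\min_{i,\,t<T}\|\nabla F(G(x_i(t)))\|^2$. Lemma 3(iii) and induction on (4) give $F(x_i(t))\le F(x_0)-\lceil t/\tau\rceil h\xi/8$ for $t\le T$. Hence $\xi\le8\tau\Delta/(hT)$. The rate is lost in passing from local models to the global model, which is where [1] introduces $C_1$.

### 5.2 Impact of Staleness on a Fixed Fleet

Setting $T=\lceil2^{\tau/2}\rceil$ in Theorem 1(b) gives the following.

**Corollary 1.** *Fix $L,\eta,\rho,K$ as in Section 2. For every $\tau\ge2$ there is an instance of `Cached-DFL` with $O(1)$ agents, flooding time $O(\tau)$ and initial gap at most $\Delta$, such that*

$$\|\nabla F(x(t))\|^2=\Omega\Big(\frac{L\Delta\ln\tau}{\tau}\Big)\qquad\text{for all }t<2^{\tau/2}.$$

Thus no bound of the form $P\cdot L\Delta/T^{c}$ holds with $c>0$ and $P$ polynomial in $\tau$, $N$ and the flooding time.

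### 5.3 Impact on the Output Models

The algorithm returns the models $x_i(T)$. Their worst-case gradient does not decay with $T$, even when the agents end in exact agreement.

**Proposition 1.** *In the setting of Section 2, let $T-1$ be a multiple of $\tau$ and at least $3\cdot10^6(1+1/(hL))$. There is a four-agent instance of `Cached-DFL` with initial gap $\Delta$ in which all outputs coincide and $\|\nabla F(x_i(T))\|^2\ge cL\Delta$, where $c>0$ is absolute.*

### 5.4 Re-centering the Regularizer

The regularizer in (2) is centered at the agent's current model. Centering it at $x_0$ draws fast and slow models to the same point.

**Proposition 2.** *Under the assumptions of Section 2.1, let $F(x_0)-\min F\le\Delta$, $\eta\le1/(2L)$ and $\lambda=\eta KT/\tau\ge e/L$. Replace $\rho(z_k-x)$ in (2) by $\rho(z_k-x_0)$, with $\rho=\ln(L\lambda)/\lambda$. In every run, every convex combination $y$ of the outputs $x_i(T)$ satisfies*

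$$\|\nabla F(y)\|^2\le\frac{4\tau\Delta}{\eta KT}\,\ln\frac{\eta KLT}{\tau}.$$

### 5.5 Discussions

These results do not contradict (1) as a conditional statement. They show what remains when its trajectory hypotheses are removed.

The hard losses depend on $T$ and on the algorithm's parameters. The lower-bound constants in Theorem 1 are very small and are not optimized, so the theorem makes no prediction about the experiments of [1]. Our upper bounds do not cover gradient noise or different local losses. The logarithmic rate concerns the gradient under a bound on the loss gap. Under a distance bound, Lemma 4 shows that the excess loss is at most $\tau R^2/(2ht)$ in every run.

## 6 Related Work

The algorithm and the performance measure are those of Wang et al. [1], whose analysis builds on Xie et al. [2]. The analyses of decentralized SGD in [3, 4, 5] bound the gradient at the average model in terms of a mixing parameter, and Huang and Yuan [4] prove a nearly matching lower bound for non-convex losses. Those results assume doubly stochastic mixing of current models and do not cover the repeated aggregation of cached ones.

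For gradient descent with step $1/L$ on a convex loss, the last iterate satisfies $\|\nabla F(x_T)\|^2\le2L\Delta/(2T+1)$ [6, Lemma 2.1]. The closest work on averaged points is by Luner and Grimmer [7]. Under a distance bound, they prove that every nontrivial average of the iterates has a strictly worse worst-case gradient than the last iterate. Their one-dimensional examples do not change the order of convergence. Here the order changes, and we determine its dependence on staleness over all mobility patterns.

Several ingredients are classical. Bertsekas and Tsitsiklis [8, Chapter 7] observed that two processors nearly exchange their values when each averages repeatedly with an outdated copy. Maximizing a potential over a window of delays also appears in [8] and in [1]. Olshevsky and Tsitsiklis [9] give consensus times exponential in the number of agents, whereas Corollary 1 keeps that number bounded. The freedom to change a function away from the queried points underlies performance estimation [10]. Formula (6) is Nesterov's smoothing of a maximum [11], and Proposition 2 adapts his regularization method [12].

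## 7 Conclusion & Future Work

For a shared convex loss, exact gradients, a fixed local rule and $T\ge\tau$, the worst-case squared gradient of the global model in `Cached-DFL` has order $\log\tau/\log T$ under a loss-gap bound and $\tau/T$ under a distance bound. It remains open to determine the rate for a fixed, regularly meeting fleet beyond the horizon $2^{\tau/2}$, and the rate under random mobility such as the Manhattan model of [1].

## References

[1] X. Wang, G. Xiong, H. Cao, J. Li and Y. Liu. Decentralized federated learning with model caching on mobile agents. arXiv:2408.14001, 2024.

[2] C. Xie, S. Koyejo and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[4] X. Huang and K. Yuan. Optimal complexity in non-convex decentralized learning over time-varying networks. arXiv:2211.00533, 2022.

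[5] Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

[6] J. Diakonikolas and P. Wang. Potential function-based framework for making the gradients small in convex and min-max optimization. arXiv:2101.12101, 2021.

[7] A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

[8] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[9] A. Olshevsky and J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454, 2011.

[10] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 2017.

[11] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 2005.

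[12] Y. Nesterov. How to make the gradients small. *Optima* 88, 2012.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Appendix A: Upper Bounds

We use standard facts about a convex $L$-smooth function [13, Section 2.1]. A gradient step of size $\eta'\le1/L$ is nonexpansive and lowers $F$ by at least $\frac{\eta'}2\|\nabla F\|^2$. Moreover, for all $v,y$,

$$F(v)\ge F(y)+\langle\nabla F(y),v-y\rangle+\tfrac1{2L}\|\nabla F(v)-\nabla F(y)\|^2.\tag{8}$$

Write $v^+=v-\nabla F(v)/L$. The function $M$ of Section 3.1 is nonincreasing and takes values in $[\min F,F(x_0)]$.

### A.1 One Epoch

**Lemma 3.** *For all $x,x',u$ and every minimizer $x^*$ of $F$:*

*(i) $F(z_k)\le F(x)$ for all $k$, and $\|G(x)-u\|^2\le\|x-u\|^2-2h\big(F(G(x))-F(u)\big)$;*

*(ii) $\|G(x)-G(x')\|\le\|x-x'\|$;*

*(iii) $\|\nabla F(G(x))\|^2\le8\big(F(x)-F(G(x))\big)/h$ and $\|\nabla F(G(x))\|\le4\|x-x^*\|/h$.*

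*Proof.* Recursion (2) is gradient descent on $g=F+\frac\rho2\|\cdot-x\|^2$, which is $\rho$-strongly convex and $(1/\eta)$-smooth. Hence $g(z_{k+1})\le g(z_k)-\frac\eta2\|\nabla g(z_k)\|^2$, and $F(z_k)\le g(z_k)\le F(x)$. Expanding the square and using this descent inequality with strong convexity gives

$$\|z_{k+1}-u\|^2\le(1-\eta\rho)\|z_k-u\|^2-2\eta\big(g(z_{k+1})-g(u)\big).\tag{9}$$

Unroll (9), using $g(z_{k+1})\ge g(z_K)\ge F(z_K)$ and $g(u)=F(u)+\frac\rho2\|x-u\|^2$. The coefficient of $\|x-u\|^2$ becomes $(1-\eta\rho)^K+h\rho=1$, which proves (i).

For (ii), write

$$z_{k+1}=(1-\eta\rho)\big(z_k-\eta'\nabla F(z_k)\big)+\eta\rho x,\qquad\eta'=\frac{\eta}{1-\eta\rho}\le\frac1L,\tag{10}$$

and use induction on $k$.

For (iii), start from $\|\nabla F(z_K)\|\le\|\nabla g(z_K)\|+\rho\|z_K-x\|$. The norms $\|\nabla g(z_k)\|=\|z_{k+1}-z_k\|/\eta$ are nonincreasing, by nonexpansiveness. Thus both $\frac{\eta K}2\|\nabla g(z_K)\|^2$ and $\frac\rho2\|z_K-x\|^2$ are at most $F(x)-F(z_K)$. The first bound follows from $h\le\eta K$ and $h\rho\le1$.

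For the second bound, put $r=\|x-x^*\|$. The function $g$ has a minimizer $u$ with $\|x-u\|\le r$, so (9) gives $g(z_k)-g(u)\le r^2/(2\eta k)$. Take $k=\lceil K/2\rceil$. The descent steps from $z_k,\dots,z_K$ number at least $K/2$, and each lowers $g$ by at least $\frac\eta2\|\nabla g(z_K)\|^2$. Hence $\|\nabla g(z_K)\|\le2r/(\eta K)$. Also $\|z_K-x\|\le2r$, by (i) with $u=x^*$. Adding the two terms proves the claim. ∎

### A.2 Bounds on the Loss

**Lemma 4.** *In every run, $F(x_i(t))\le M(ht/\tau)$ for all $i$ and $t\ge1$.*

*Proof.* Fix $u$, let $S=\{v:F(v)\le F(u)\}$, and define

$$\Psi_k(x)=\operatorname{dist}(x,S)^2+2hk\,\big(F(x)-F(u)\big)_+.$$

This function is convex in $x$ and nondecreasing in $k$. It satisfies $\Psi_{k+1}(G(x))\le\Psi_k(x)$. Indeed, the left side is zero if $G(x)\in S$. Otherwise, apply Lemma 3(i) with the projection of $x$ onto $S$ as the comparison point.

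Every $s$ in (4) satisfies $\lceil s/\tau\rceil+1\ge\lceil(t+1)/\tau\rceil$. By induction, $\Psi_{\lceil t/\tau\rceil}(x_i(t))\le\|x_0-u\|^2$. Hence $F(x_i(t))\le F(u)+\tau\|x_0-u\|^2/(2ht)$, and we minimize over $u$. ∎

**Lemma 5.** *In every run, if $\lambda=ht\ge1/L$, then*

$$F(x(t)^+)\ge M(\lambda)-18\big(M(\lambda)-M(2\lambda)\big).$$

*Proof.* Let $u$ attain $M(\lambda)$ and put $r=\|u-x_0\|$. Then $\|\nabla F(u)\|=r/\lambda$, so

$$F(v)\ge F(u)-\frac r\lambda\|v-u\|\qquad\text{for all }v.$$

Lemma 3(i) now gives $\|G(x)-u\|^2\le\|x-u\|^2+\frac{2hr}\lambda\|G(x)-u\|$. This implies $\|G(x)-u\|\le\|x-u\|+2hr/\lambda$. By (4), we get $\|x(t)-u\|\le r+2htr/\lambda=3r$.

By nonexpansiveness, $\|x(t)^+-u\|\le3r+\|u^+-u\|\le4r$. Therefore

$$F(x(t)^+)\ge F(u)-\frac{4r^2}\lambda=M(\lambda)-\frac{9r^2}{2\lambda}.$$

Using $u$ as a candidate for $M(2\lambda)$ gives $M(\lambda)-M(2\lambda)\ge r^2/(4\lambda)$, which completes the proof. ∎

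These two lemmas already give the order of the upper bound. The next one gains the factor of two needed for Theorem 2.

**Lemma 6.** *Let $t\ge1$ and $\omega_t=(1-\eta L)^{\lfloor t/(2\tau)\rfloor}$, with $0^0=1$. In every run,*

$$\frac{2-\omega_t}{2L}\|\nabla F(x(t))\|^2\le M\Big(\frac{ht}{2\tau}\Big)-F(x(t)^+).$$

*Proof.* Put $y=x(t)$, $\Gamma=\|\nabla F(y)\|^2/(2L)$, $U=M(ht/(2\tau))$ and $t_1=\lceil t/2\rceil$. By Lemmas 4 and 3(i), every model of an epoch $s\ge t_1$ has loss at most $U$, as do the inner iterates started from it. Define the convex function

$$E(v)=\big(F(y)+\langle\nabla F(y),v-y\rangle+\Gamma-U\big)_+.$$

Suppose that $F(v)\le U$. Convexity of $F$ gives $E(v)\le\Gamma$, and expanding the square in (8) gives $E(v^+)=0$.

Each inner step is the convex combination

$$z_{k+1}=(1-\eta L-\eta\rho)z_k+\eta Lz_k^++\eta\rho x.$$

Induction on $k$ therefore gives $E(G(x))\le(1-\eta L)E(x)$ whenever $F(x)\le U$. Induction on (4) then gives $E(x_i(s))\le(1-\eta L)^{\lfloor(s-t_1)/\tau\rfloor}\Gamma$ for $s\ge t_1$.

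Averaging over $i$ at $s=t$ yields $F(y)+\Gamma-U\le\omega_t\Gamma$. Combine this with $F(y^+)\le F(y)-\Gamma$. ∎

### A.3 Proof of the Upper Bounds in Theorems 1 and 2

Let $t_*$ be an integer with $1/(hL)\le t_*<T$. Put $M_j=M(2^jht_*)$ for $j\in\mathbb Z$, and $l=\lceil\log_2(2\tau)\rceil$. At $t=2^jt_*$ with $j\ge0$, Lemmas 5 and 6 give

$$\frac{2-\omega_{t_*}}{2L}\|\nabla F(x(t))\|^2\le(M_{j-l}-M_j)+18(M_j-M_{j+1}).$$

At least $\log_2(T/t_*)$ of these times are below $T$. The right sides sum to at most $(l+18)\Delta$. Hence

$$W_\Delta\le\frac{2}{2-\omega_{t_*}}\cdot\frac{L\Delta\,(\log_2\tau+20)}{\log_2(T/t_*)}.\tag{11}$$

For Theorem 2, take $t_*=2\tau^2$, which is admissible in the stated limit. Then $\omega_{t_*}\to0$ and $\log_2(T/t_*)=(1-o(1))\log_2T$.

For Theorem 1, epoch $0$ gives $W_\Delta\le2L\Delta$. Since $x(1)=G(x_0)$, Lemma 3(iii) gives $W_\Delta\le8\Delta/h$. Now take $t_*=\lceil1/(hL)\rceil$. If $t_*<T$, then (11) gives $W_\Delta\le42L\Delta/\log_\tau(T/t_*)$. Since $1+hLT\le2(1+hL)\max(1,T/t_*)$, we have

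$$\log_\tau(1+hLT)\le O(1+hL)+\log_\tau\max(1,T/t_*).$$

The smallest of the three bounds is therefore of the claimed order.

Under the distance condition, $\|\nabla F(x(0))\|\le LR$ and $\|\nabla F(x(1))\|\le4R/h$. Lemma 4 and convexity give

$$\|\nabla F(x(T-1))\|^2\le2L\big(F(x(T-1))-\min F\big)\le\frac{2LR^2\tau}{hT}.$$

The smallest of these three bounds has the claimed order for $W_R$. ∎

### A.4 Proof of Proposition 2

We have $1/\lambda\le\rho\le L$, so $\eta(L+\rho)\le1$. Let $u$ minimize $F+\frac\rho2\|\cdot-x_0\|^2$ and put $r=\|u-x_0\|$. Then $\nabla F(u)=\rho(x_0-u)$, and convexity gives $\rho r^2\le F(x_0)-F(u)\le\Delta$.

By (10) with $x_0$ in place of $x$, each modified inner step is $(1-\eta\rho)$-Lipschitz, and it fixes $u$. Induction on (4) gives

$$\|y-u\|\le(1-\eta\rho)^{K\lceil T/\tau\rceil}r\le e^{-\rho\lambda}r=\frac r{L\lambda}.$$

Thus $\|\nabla F(y)\|\le\rho r+r/\lambda\le2\rho r$, and $\|\nabla F(y)\|^2\le4\rho\Delta$. ∎

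## Appendix B: Lower Bounds

### B.1 Proof of Lemma 1

By (3), $\|G(x)-x\|\le h\Lambda$. In particular, $\|a(t)-b(t)\|\le2h\Lambda T$ for $t\le T$. Induction on (5), with Lemma 3(ii), gives

$$\|B_r(x,x')-B_r(v,v')\|\le2^{-r}\|x-v\|+(1-2^{-r})\|x'-v'\|,\tag{12}$$

$$\|B_r(x,x')-2^{-r}x-(1-2^{-r})x'\|\le2h\Lambda.\tag{13}$$

At the start of a block, let $u_i$ be the reference model for agent $i$'s label, and put $e_i=\|x_i-u_i\|$. The error of an unpaired agent does not grow during the block.

If $i$ and $j$ are paired, then $i$ ends the block with $j$'s label, whose reference model is $B_\tau(u_j,u_j)$. By (12), its new error is at most

$$2^{-\tau}\big(e_i+\|u_i-u_j\|\big)+(1-2^{-\tau})e_j.$$

The total error of the pair thus grows by at most $2^{1-\tau}\|u_i-u_j\|$, which is zero for an unmixed pair. There are at most two mixed pairs per block. Hence $\sum_ie_i\le8\cdot2^{-\tau}h\Lambda T^2$ at every block start up to time $T$.

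Now consider a time $r$ epochs into a block. Replacing every starting model by its reference changes the sum of all models by at most $\sum_ie_i$, by (12) and Lemma 3(ii). After this replacement, only agents in mixed pairs differ from their references. For such a pair, (13) shows that both

$$B_r(u_i,u_j)+B_r(u_j,u_i)\quad\text{and}\quad B_r(u_i,u_i)+B_r(u_j,u_j)$$

lie within $4h\Lambda$ of $u_i+u_j$. The mixed pairs therefore contribute at most $16h\Lambda$ in total. Dividing by $N$ proves the lemma. ∎

### B.2 Proof of Lemma 2

The function $F_0$ is a maximum of convex functions, so it is convex. Its maximizer $\alpha$ equals $(H-f-c_1+\gamma\zeta)/(c_2-c_1)$ clipped to $[0,1]$, and

$$\nabla F_0=(1-\alpha)(\nabla f,0)+\alpha(\nabla H,\gamma).$$

The two vectors in this combination are $L_0$-Lipschitz and differ in norm by at most $\sqrt{\beta^2+\gamma^2}$. The function $\alpha$ is Lipschitz with constant $\sqrt{\beta^2+\gamma^2}/(c_2-c_1)$. By (7), $F_0$ is $L$-smooth, and so is $F$. The formula also gives the gradient bound. Moreover, $F\ge f\ge0$ and $F(0)=0$.

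Where $\zeta=0$ and $H-f\le c_1$, we have $\alpha=0$, so $F_0=f$ and $\nabla F_0=(\nabla f,0)$. By (H1) and induction, the reference trajectories of $F_0$ are $(a(t),0)$ and $(b(t),0)$. The initial loss is $f(x_0)+\psi(w_0)\le f(x_0)+\gamma w_0$.

Where $\zeta=0$ and $H-f\ge c_2$, we have $\alpha=1$ and $\partial_\zeta F=\gamma$. By (H2), this covers the reference mean for $t_0\le t<T$.

The coordinate $w$ evolves separately, and a local update moves it by at most $h\gamma$. For $t\le t_0$, every model therefore has $w\ge\gamma/L$. At these times $\partial_wF=\gamma$ at the mean. ∎

### B.3 Scalar Trajectories

Both constructions use a separable $f$, so we first study one coordinate started at $1$.

Let $\chi$ be a convex $L$-smooth function on $\mathbb R$ with $\kappa_-y\le\chi'(y)\le\kappa_+y$ on $[0,1]$, where $\kappa_-\ge0$. For $y\in[0,1]$, the map $z\mapsto z-\eta(\chi'(z)+\rho(z-y))$ is nondecreasing and sends $[0,y]$ into itself. The inner iterates from $y$ therefore decrease within $[0,y]$. By (3), $h\kappa_-G(y)\le y-G(y)\le h\kappa_+y$, that is,

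$$(1-h\kappa_+)y\le G(y)\le\frac y{1+h\kappa_-}.\tag{14}$$

Let $Z$ be geometric with $\Pr(Z=j)=2^{-j}$ for $j\ge1$. Its mean and variance are both $2$, and $\mathbb E\min(Z,r)=2-2^{1-r}$.

The first $t$ epochs form $\lceil t/\tau\rceil$ blocks, the last possibly incomplete. For a given reference trajectory, assign to a block of $r$ epochs the count $r$ if it has no meeting. Otherwise assign $\min(Z,r)$, with an independent copy of $Z$. Let $X$ be the sum of the counts, written $X^a$ or $X^b$ when the trajectory matters. Then

$$X\ge\tfrac12\mathbb EX,\qquad\mathbb EX^a\le2\lceil t/\tau\rceil,\qquad X^b\ge t/2.\tag{15}$$

The last inequality holds because even blocks contain at least half of the first $t$ epochs.

The numbers $m_r=\mathbb E\theta^{\min(Z,r)}$ satisfy $m_0=1$ and $m_{r+1}=\theta(m_r+1)/2$. This is recursion (5) for $G(y)=\theta y$. Consequently, if $0\le\theta_-y\le G(y)\le\theta_+y\le y$ on $[0,1]$, induction shows that the coordinate at time $t$ satisfies

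$$\mathbb E\theta_-^X\le y(t)\le\mathbb E\theta_+^X.\tag{16}$$

### B.4 Proof of the Lower Bounds in Theorem 1

**Scales.** Put $p=1/2$, $\sigma=1/25600$, $A=3\cdot10^6$ and $t_0=n_0=A(1+1/(hL))$. Let

$$\mathcal N=\{n_0\}\cup\{T/\tau^j:\ j\ge1,\ T/\tau^j>n_0\}.$$

Then

$$\sum_{n\in\mathcal N}\frac1n\le\frac3{n_0},\qquad\sum_{n\in\mathcal N}n\le n_0+\frac{2T}\tau,\qquad|\mathcal N|\le1+\log_\tau(1+hLT).$$

Every $t\in[n_0,T]$ has a scale $n\in\mathcal N$ with $n\le t\le\tau n$. To find it, take the least $j\ge1$ with $T/\tau^j\le t$ and set $n=\max(n_0,T/\tau^j)$.

On a quadratic of curvature $\kappa\in[0,L]$, the map $G$ multiplies by a factor that depends continuously on $\kappa$. By (14), this factor lies in $[1-h\kappa,1/(1+h\kappa)]$. For every real $n\ge n_0/2$, there is therefore a curvature

$$\kappa_n\in\Big[\frac1{2hn},\frac2{hn}\Big]$$

whose factor is exactly $e^{-1/n}$.

**The functions.** Let $\delta>0$. For each $n\in\mathcal N$, take two Euclidean coordinates, written as $y_n\sqrt{2\delta/\kappa_n}$ and $y_n'\sqrt{2\delta/\kappa_{n/2}}$. The point $x_0$ has all $y_n=y'_n=1$. Let $q(y)=y^2$ for $|y|\le1$ and $q(y)=2|y|-1$ otherwise. Define

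$$f=\delta\sum_n\big(q(y_n)+q(y_n')\big),\qquad H=\delta\sum_n\big(y_n'+q(y_n')\big).$$

On the reference trajectories all the variables stay in $[0,1]$, where

$$H-f=\delta\sum_n(y_n'-y_n^2).$$

Both functions are convex and $L_0$-smooth, with $L_0=4/(hn_0)\le4L/A$. Everywhere,

$$\|\nabla H-\nabla f\|^2\le\delta\sum_n\big(\tfrac12\kappa_{n/2}+2\kappa_n\big)\le\frac{18\delta L}A=:\beta^2,\qquad\|\nabla f\|^2\le\frac{36\delta L}A.$$

Set $c_1=\delta\sigma/3$, $c_2=2\delta\sigma/3$ and $\gamma^2=L\delta\sigma/6$. The left side of (7) is at most $L(4/A+54/(\sigma A)+1/2)<L$. Also $\sup\|\nabla f\|+\beta+2\gamma\le5\gamma$.

**Verification of (H1).** Fix $n$ and put $\theta=e^{-1/n}$. By (16), each reference trajectory has $y_n=\mathbb E\theta^X$ and $y_n'=\mathbb E\theta^{2X}$. Thus

$$y_n'-y_n^2=\operatorname{Var}(\theta^X)\ge0.$$

This variance is zero at $t=0$. For $t\ge1$, let $X_1,\dots,X_J\ge1$ be the independent block counts. Each $\theta^{X_j}$ is constant or a $(1/n)$-Lipschitz function of $Z$, so its variance is at most $2/n^2$. Telescoping the difference of products gives

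$$\operatorname{Var}(\theta^X)=\prod_j\mathbb E\theta^{2X_j}-\prod_j(\mathbb E\theta^{X_j})^2\le\frac{2J\theta^{2(J-1)}}{n^2}\le\frac2{n^2(1-\theta^2)}\le\frac2n.$$

During a local update, $y_n'$ does not increase, and $y_n^2$ falls by at most $1-\theta^2\le2/n$. At every inner iterate we therefore have

$$H-f\le\delta\sum_n\frac4n\le\frac{12\delta}{n_0}\le c_1.$$

**Verification of (H2).** At the reference mean, $y_n'-y_n^2$ equals the average of its values on the two trajectories plus $\frac14(y_n^a-y_n^b)^2$. Every scale thus makes a nonnegative contribution to $H-f$.

Choose $n\in\mathcal N$ with $n\le t\le\tau n$. By (15), $\mathbb EX^a\le2n+2\le2.1n$, so Jensen's inequality gives $y_n^a\ge e^{-2.1}$.

The two trajectories have the same multipliers in odd blocks. An even block of $r$ epochs multiplies $y_n^b/y_n^a$ by

$$\frac{\theta^r}{\mathbb E\theta^{\min(Z,r)}}\le\theta^{\,r-2+2^{1-r}}.$$

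The exponent is zero for $r=1$ and at least $r/4$ for $r\ge2$. Only the last block can have $r=1$. The exponents therefore sum to at least $(t/2-1)/4\ge n/9$. It follows that

$$y_n^a-y_n^b\ge e^{-2.1}(1-e^{-1/9})>\frac1{80},\qquad(H-f)(\bar x(t))\ge\delta\sigma>c_2.\tag{17}$$

**Conclusion.** Lemma 2 gives a loss in dimension $2|\mathcal N|+2$ with $\|\nabla F\|\le5\gamma$. Its gradient at the reference mean has norm at least $\gamma$ for all $t<T$.

Since $hLn_0=A(1+hL)$, the initial gap is at most

$$2\delta|\mathcal N|+\gamma w_0=O\Big(\frac{\gamma^2}L\Big)\big(1+hL+\log_\tau(1+hLT)\big).$$

The squared distance to the minimizer at the origin is at most

$$6\delta h\sum_nn+w_0^2=O\Big(\frac{\gamma^2}{L^2}\Big)\Big((1+hL)^2+\frac{hLT}\tau\Big).$$

Choose $\delta$ so that the first bound equals $\Delta$, or so that the second equals $R^2$. In each case $\gamma^2$ has the order claimed in Theorem 1.

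Four agents with no mixed pairs realize the reference mean exactly, which proves (a). For (b), use the cube pattern of Section 4.1. Let $N$ be the least power of two that is at least $\max\{4,\,160hL(1+2^{-\tau}T^2)\}$. Lemma 1 gives $L\|x(t)-\bar x(t)\|\le\gamma/2$, so $\|\nabla F(x(t))\|\ge\gamma/2$ for all $t<T$. ∎

### B.5 Proof of Proposition 1

Use the construction of B.4 with the single scale $n=T-1\ge n_0$, with $\delta=\Delta/2$, and with the loss $F_0$ started at $(x_0,0)$. Conditions (7) and (H1) hold as before, and the initial gap is $2\delta=\Delta$.

Run four agents without mixed pairs for $T-1$ epochs. Epoch $T-1$ starts a new block. In it, pair each slow agent with a fast one. Every output is then

$$\Big(\tfrac12G(a(T-1))+\tfrac12G(b(T-1)),\ 0\Big),$$

where $G$ is the local map of $f$. Compared with $\bar x(T-1)$, this point has $y_n$ multiplied by $\theta$ and $y_n'$ multiplied by $\theta^2$. By (17), $H-f\ge\theta^2\delta\sigma\ge c_2$ there. As in B.2, $\partial_\zeta F_0=\gamma$, and $\gamma^2=\sigma L\Delta/12$. ∎

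### B.6 Proof of the Lower Bound in Theorem 2

**The functions.** Fix an integer $k\ge8$, and put $\mu=k^2$, $p=1/k$ and $Q=4k\mu^2$. Let $n_0$ be the least power of two that is at least $33k\mu^2(1+1/(hL))$, and let $t_0=4k2^Qn_0$. These numbers depend only on $k$ and $hL$. In the limit considered, we may assume that $T>\tau\ge t_0$, and hence that $\log_2\tau\ge Q$.

On $[0,1]$, define

$$\varphi(y)=\tfrac1ky^2+\big(1-\tfrac1k\big)y^\mu.$$

Extend $\varphi$ to an even, continuously differentiable function that is affine on $[1,\infty)$. It is convex and $\mu^2$-smooth, with $|\varphi'|\le\mu$. On $[0,1]$,

$$\frac{2y}k\le\varphi'(y)\le\mu y,\qquad0\le y-\varphi(y)\le\min\{y,\ \mu(1-y)\}.\tag{18}$$

The scales are the powers of two in $[n_0,T]$. For $\delta>0$, give the $Q$ smallest scales the weight $\delta_n=\delta/Q$ and the others the weight $\delta_n=\delta/\log_2\tau$. Every weight lies between these two values.

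For each scale, take one Euclidean coordinate $y_n\sqrt{\delta_nhn}$, started at $y_n=1$. Define

$$f=\sum_n\delta_n\varphi(y_n),\qquad H=\sum_n\delta_ny_n.$$

Both functions are convex and $L_0$-smooth with $L_0=\mu^2/(hn_0)$, and

$$\|\nabla H-\nabla f\|^2\le\sum_n\frac{4\mu^2\delta_n}{hn}\le\frac{8\mu^2\delta}{hn_0}=:\beta^2.$$

Set $c_1=\delta/k$, $c_2=(1-5/k)\delta$ and $\gamma^2=(1-7/k)L\delta$. Since $c_2-c_1\ge\delta/4$,

$$L_0+\frac{\beta^2}{c_2-c_1}\le\frac{33\mu^2}{hn_0}\le\frac Lk,\qquad\frac{\gamma^2}{c_2-c_1}\le\Big(1-\frac1k\Big)L.$$

Thus (7) holds.

**Verification of (H1).** In the variable $y_n$, the local update is that of $\chi=\varphi/(hn)$. By (14) and (18), we may take $\theta_-=1-\mu/n$ and $\theta_+=1/(1+2/(kn))$ in (16). Put $s=\mathbb EX$. Bernoulli's inequality and $X\ge s/2$ give

$$1-\frac{\mu s}n\le y_n\le\frac1{1+s/(kn)}\le\frac{kn}{s+1}.\tag{19}$$

The inner iterates obey the same upper bound, and the lower bound with $s+1$ in place of $s$. At each inner iterate, (18) therefore gives

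$$y_n-\varphi(y_n)\le\mu^2\min\Big\{\frac n{s+1},\frac{s+1}n\Big\}.$$

Summed over all powers of two, these minima total at most $4$. Hence $H-f\le4\mu^2\delta/Q=c_1$.

**Verification of (H2).** Call a scale *split* at time $t$ if

$$n_0\lceil t/\tau\rceil\le n\le\frac t{4k}.$$

For a split scale, (15) and (19) give $y_n^a\ge1-1/k$ and $y_n^b\le1/2$. The mean $\bar y_n=(1-p)y_n^a+py_n^b$ then lies in $[1-2/k,\ 1-1/(2k)]$. Therefore

$$\varphi(\bar y_n)\le\frac1k+e^{-k/2}\le\frac2k,\qquad\bar y_n-\varphi(\bar y_n)\ge1-\frac4k.$$

All other scales make nonnegative contributions, by (18).

If $t_0\le t\le\tau$, the $Q$ smallest scales are split, and their total weight is $\delta$. If $\tau<t<T$, every power of two in $[2n_0t/\tau,\ t/(4k)]$ is a split scale. There are at least $\log_2(\tau/(8kn_0))-1$ of them, which exceeds $(1-1/k)\log_2\tau$ for large $\tau$. In both cases the split scales have total weight at least $(1-1/k)\delta$, so

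$$(H-f)(\bar x(t))\ge\Big(1-\frac4k\Big)\Big(1-\frac1k\Big)\delta\ge c_2.$$

**Conclusion.** The reference mean is realized by $2k$ agents, two of them fast, with no mixed pairs. There are at most $\log_2T$ scales, so Lemma 2 bounds the initial gap by $\delta(\log_\tau T+2+hLt_0)$. Choosing $\delta$ to make this equal to $\Delta$ gives

$$W_\Delta\ge\gamma^2=\frac{(1-7/k)\,L\Delta}{\log_\tau T+2+hLt_0}.$$

For fixed $k$, the term $2+hLt_0$ is constant while $\log_\tau T\to\infty$. Thus $\liminf W_\Delta\log_\tau T/(L\Delta)\ge1-7/k$. Letting $k\to\infty$ completes the proof. ∎
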